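# Decentralized Inference for Spatial Low-Rank Models: Convergence to the Global Maximum and the Exact Order of Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Large spatial datasets are often held by machines that can communicate only with their neighbors. For low-rank models with $N$ observations, rank $m$ and $J$ machines, Shi, Abdulah, Sun and Genton gave a decentralized likelihood method with messages of length of order $m^2$. Their convergence theorem assumes that all iterates stay near the true parameter, and its rate deteriorates with $N$. We give a method that converges linearly to the global maximum likelihood estimator (MLE) at a rate independent of $N$, $m$ and $J$. It needs no assumption on the iterates or on the local sample sizes, and the number of consensus rounds per iteration does not depend on $N$. With messages of length $O(ms)$, its limit is within $O_{\mathbb P}(s^{-1/2})$ standard errors of the MLE. We then show that this trade-off is optimal. On a fixed network, reaching the MLE within $\epsilon$ standard errors takes $\Theta(m/\epsilon^2)$ bits in the worst case, for small $\epsilon\ge m^{-1/2}$ and $m/\epsilon^2\le N\le e^m$. Asymptotically efficient inference can be guaranteed if and only if the number of bits grows faster than $m$.

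## 1 Introduction

Satellites and sensor networks collect spatial data at many separate sites, and pooling these data may be expensive or prohibited. Low-rank models, such as the predictive process of Banerjee et al. (2008), suit this setting because all dependence between machines passes through $m$ latent variables.

Katzfuss and Hammerling (2017) used this structure to carry out inference through a central server. Shi et al. (2025a) removed the server by applying decentralized block descent to the evidence lower bound. Their Theorem 4 gives approximately linear convergence to the MLE. Shi et al. (2025b) later proved linear convergence for an asynchronous method with a server, and Dehkharghani and Lin (2025) studied server-based one-step estimators for related mixed models. All these methods transmit matrices with a number of entries quadratic in the number of latent variables.

In this study, we first strengthen Theorem 4 of Shi et al. (2025a), for the same model but with a different algorithm. The table compares the two results. In it, $\rho$ is the mixing rate of the network, $n$ is the local sample size, and $s\in\{1,\dots,m\}$ is chosen by the user.

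| | Shi et al. (2025a) | Theorem 2 |
|---|---|---|
| Iterates stay near the true parameter | assumed | proved |
| Local sample sizes | $m=o(n)$, $\log J=o(n^{1/6})$ | arbitrary |
| Contraction factor | $1-\Theta(m/N)$ in the proof | constant |
| Consensus rounds per iteration | $O(\log N/\log(1/\rho))$ | $O(\log(2J)/\operatorname{arccosh}(1/\rho))$ |
| Numbers per message | $O(m^2)$ | $O(ms)$ |
| Residual term in the scaled log-likelihood | $O_{\mathbb P}(1/N)$ | $O_{\mathbb P}(1/(Ns))$, and $0$ if $s=m$ |

We then determine how much communication any method needs. Theorem 3 gives upper and lower bounds that agree up to a constant factor on a fixed network, and Corollary 2 gives the exact threshold for asymptotic efficiency. To our knowledge, these are the first matching communication bounds for likelihood inference in these models.

Several ingredients come from earlier work.

- Random trace estimates are due to Hutchinson (1990). Anitescu et al. (2012) used them in centralized Gaussian score equations, and Stein et al. (2013) proved a variance inflation of $1+O(1/s)$ with $s$ probes.
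- Updating the solution of a linear system together with the parameter is familiar from bilevel optimization (Dagréou et al., 2022).
- Our network recursion combines dynamic consensus (Zhu and Martínez, 2010), multi-consensus (Ye et al., 2023) and Chebyshev acceleration (Scaman et al., 2017). Its form resembles that of Li et al. (2019).
- The upper bound on bits uses sketching (Alon et al., 1999), unbiased rounding (Alistarh et al., 2017) and multilevel sampling (Giles, 2008).
- The lower bound rests on the Gap-Hamming theorem of Chakrabarti and Regev (2012), which Meyer et al. (2021) applied to trace estimation.

The closest communication bounds known to us concern other problems. Zhang et al. (2015) use random probes to estimate the rank of a distributed matrix. Hadar et al. (2019) show that estimating a correlation with $b$ bits incurs a mean squared error of order $1/b$. The latter result explains why order $m$ bits are needed for the rate $m^{-1/2}$, but does not determine the cost of approaching the MLE.

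Section 2 gives the preliminaries, Section 3 the method, and Section 4 the theory. Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. A subscript $[k]$ denotes differentiation with respect to $\theta_k$.

### 2.1 Decentralized Optimization

The machines are the vertices of a connected undirected graph. Let $W$ be a doubly stochastic matrix whose off-diagonal entries vanish outside the edges. Suppose that $\|W-J^{-1}\mathbf 1\mathbf 1^\top\|\le\rho$ for a known $\rho\in(0,1)$. If $W$ is symmetric, put
$$W^{[K]}=T_K(W/\rho)/T_K(1/\rho),\qquad \chi=\operatorname{arccosh}(1/\rho)\ge\max\{\sqrt{1-\rho},\ \log(1/\rho)\},$$
where $T_K$ is the Chebyshev polynomial. Otherwise put $W^{[K]}=W^K$ and $\chi=\log(1/\rho)$.

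In both cases $W^{[K]}=(w^{[K]}_{ji})$ can be applied in $K$ rounds, its rows and columns sum to one, and $\|W^{[K]}-J^{-1}\mathbf 1\mathbf 1^\top\|\le2e^{-K\chi}$. Hence, for vectors $v_1,\dots,v_J$ with mean $\bar v$ and for any vector $v$,
$$\max_j\Big\|\sum_iw^{[K]}_{ji}v_i-\bar v\Big\|\le2\sqrt J\,e^{-K\chi}\max_i\|v_i-v\|.\tag{1}$$

### 2.2 Challenges in Spatial Low-Rank Models

Machine $j$ holds $n_j\ge1$ observations
$$z_j=X_j\gamma+B_j(\theta)\eta+\varepsilon_j,\qquad \eta\sim\mathcal N_m(0,\mathbf K(\theta)),\quad \varepsilon_j\sim\mathcal N(0,\delta^{-1}I),$$
where $\eta,\varepsilon_1,\dots,\varepsilon_J$ are independent. The rows of $B_j(\theta)$ are the values of a basis function $\mathbf b(\cdot;\theta)$ at the locations of machine $j$. The functions $\mathbf b,\mathbf K$ and the numbers $J$ and $N=\sum_jn_j$ are public. Locations, covariates and responses are known only locally. The parameter is $\psi=(\gamma,\delta,\theta)\in\mathbb R^{p+1+q}$.

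Put $A_j=B_j\mathbf K^{1/2}$, and let $z,X,A$ be the stacked arrays. The covariance of $z$ is $\Omega=\delta^{-1}I+AA^\top$. By the Woodbury formula,
$$\Omega^{-1}=\delta I-Q,\qquad Q=\delta^2A\Sigma A^\top,\qquad \Sigma=(I+\delta A^\top A)^{-1}.$$
With $y=z-X\gamma$, the negative log-likelihood is, up to a constant,
$$\mathcal L(\psi)=\tfrac12\{-N\log\delta-\log\det\Sigma+y^\top\Omega^{-1}y\}.$$
There are three difficulties. The function $\mathcal L$ is not convex. Its curvature is of order $N$ in $(\gamma,\delta)$ but only of order $m$ in $\theta$. Finally, its gradient involves the $m\times m$ matrix $\Sigma$, which depends on the locations of all machines.

## 3 The Proposed Decentralized Method

We handle the two curvatures with the scaling
$$D=\operatorname{diag}(NI_{p+1},\,mI_q),\qquad \|v\|_D=\|D^{1/2}v\|.$$
Up to constants, $\|\cdot\|_D$ measures distance in standard errors.

We avoid forming $\Sigma$ by tracking its action on a common $m\times s$ matrix $U$. If $s=m$, take $U=I$. If $s<m$, the entries of $U$ are independent and uniform on $\{\pm s^{-1/2}\}$. They are drawn once, independently of the data.

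A *state* is $x=(\psi,\mu,V)$ with $\mu\in\mathbb R^m$ and $V\in\mathbb R^{m\times s}$. With the residual $e_j=z_j-X_j\gamma-A_j\mu$, machine $j$ can compute
$$G_j(x)=\begin{pmatrix}-\delta X_j^\top e_j\\ \tfrac12\{\|e_j\|^2-n_j/\delta+\langle A_jU,A_jV\rangle\}\\ \big(\delta\langle A_{j[k]}U,A_jV\rangle-\delta e_j^\top A_{j[k]}\mu\big)_{k\le q}\end{pmatrix}.$$
When
$$\mu=\delta\Sigma A^\top y,\qquad V=\Sigma U,\tag{2}$$
we have $\Omega^{-1}y=\delta(y-A\mu)$ and $A^\top\Omega^{-1}y=\mu$. Direct differentiation then gives $\sum_jG_j=\nabla\mathcal L$ if $U=I$.

For step sizes $\alpha,\beta>0$, define the local map
$$\Phi_j(x)=\Big(\psi-\alpha JD^{-1}G_j(x),\ \ (1-\beta)\mu+\beta J\delta A_j^\top e_j,\ \ (1-\beta)V+\beta U-\beta J\delta A_j^\top A_jV\Big).$$
The average $\Phi=J^{-1}\sum_j\Phi_j$ takes one scaled gradient step in $\psi$ and one Richardson step towards (2). The machines iterate
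$$x_j^{t+1}=\sum_iw^{[K]}_{ji}\big\{x_i^t+\Phi_i(x_i^t)-\Phi_i(x_i^{t-1})\big\},\qquad t\ge1.\tag{3}$$

The initial points are obtained from a fixed finite grid of values of $\theta$ and three averaging steps, each of $K_0$ rounds.

1. Approximate the sums over $j$ of $[X_j,z_j]^\top[X_j,z_j]$ and, at each grid point, of $A_j^\top[X_j,z_j,A_jU]$ and $\|A_j\|_F^2$. From these, each machine computes the least squares estimate $\gamma^0$, the value $1/\delta^0=\tau_0^2=\|z-X\gamma^0\|^2/N$, and a grid minimizer $\theta^0$ of
$$S(\theta)=m^{-1}\big\{\|A^\top AU\|_F^2+2\tau_0^2\|A\|_F^2-2\|A^\top(z-X\gamma^0)\|^2\big\}.\tag{4}$$
2. Average the machines' versions of $(\gamma^0,\delta^0,\theta^0)$ to obtain $\psi_j^0$, and set $x_j^0=(\psi_j^0,0,0)$.
3. Set $x_j^1=\sum_iw_{ji}^{[K_0]}\Phi_i(x_i^0)$.

**Remark 1 (Cost analysis).** Every message has $O(ms)$ entries. Apart from evaluating $A_j$ and its derivatives, computing $\Phi_j$ takes $O(n_jms)$ operations. There is no inner optimization problem.

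## 4 Theory

We first describe the likelihood (Theorem 1), then the convergence of the algorithm (Theorem 2), and finally the optimal amount of communication (Theorem 3). A star denotes evaluation at the true parameter. We treat $X$ as fixed, write $\mathcal I$ for the Fisher information at $\psi^*$, and put $\Delta(\theta)=AA^\top-A_*A_*^\top$.

**Assumption 1.** The parameter space $\Psi=\Gamma\times\mathbb S\times\Theta$ is compact and convex, $\mathbb S\subset(0,\infty)$, and $\Psi$ contains the ball of radius $\bar r\in(0,1]$ about $\psi^*$.

**Assumption 2.** On $\Theta$, the matrix $A$ and its partial derivatives up to order three have operator norm at most $L_0$.

**Assumption 3.** The eigenvalues of $X^\top X/N$ lie in $[1/L_0,L_0]$.

**Assumption 4.** The $\theta$-block of $\mathcal I/m$ has smallest eigenvalue at least $1/L_0$.

**Assumption 5.** There is a positive function $\iota$ such that, for every $a>0$, $\|\theta-\theta^*\|\ge a$ implies $\|\Delta(\theta)\|_F^2\ge m\,\iota(a)$.

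A *class* consists of all models and true parameters that satisfy these assumptions with the same $\Psi,\bar r,L_0,\iota$. Positive constants $c,C,c_0,C_0,\dots$ depend only on the class unless stated otherwise.

**Remark 2.** Convexity of $\Psi$ and an interior true value are implicit in the Taylor expansions of Shi et al. (2025a). The rest follows from their Assumptions 1–5. Their bounds on $B$, $\mathbf K$ and $\mathbf K^{-1}$ give Assumption 2, by the Cauchy integral formula for $\mathbf K^{1/2}$. Their sub-Gaussian design and information condition give Assumption 3 with probability tending to one. Assumption 3 also admits deterministic spatial trends. We do not use their Assumptions 6–10.

**Theorem 1 (Local Convexity and Asymptotic Normality).** *There are $c_0,r>0$ such that, if $m\le c_0N$ and $1\le\xi\le c_0m$, the following hold with probability at least $1-Ce^{-\xi}$.*

*(i) We have $cD\preceq\nabla^2\mathcal L(\psi)\preceq CD$ whenever $\|\psi-\psi^*\|_D\le r\sqrt m$.*

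*(ii) The function $\mathcal L$ has a unique minimizer $\hat\psi$ over $\Psi$, and*
$$\|\hat\psi-\psi^*\|_D\le C\sqrt\xi,\qquad \|\hat\psi-\psi^*+\mathcal I^{-1}\nabla\mathcal L(\psi^*)\|_D\le C\xi/\sqrt m.$$

*Moreover, $\mathcal I^{1/2}(\hat\psi-\psi^*)\rightsquigarrow\mathcal N(0,I)$ as $m\to\infty$ with $m\le c_0N$.*

Theorem 1 is a finite-sample form of the statements about $\mathcal L$ in Theorems 1–3 of Shi et al. (2025a). It is a tool for the next two results.

**Theorem 2 (Convergence).** *There are step sizes $\alpha,\beta$, a finite grid, and constants $\kappa\in(0,1)$, $c_0$, $C_0$, all depending only on the class, with the following property. Let $m\le c_0N$, $1\le\xi\le c_0m$, and*
$$K\ge C_0\log(2J)/\chi,\qquad K_0\ge C_0\log N/\chi.$$
*For every network, every partition of the data and every $s\le m$, the following holds with probability at least $1-Ce^{-\xi}$. There is a point $\psi^\circ$ such that, for all $j$ and $t$,*
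$$\|\psi_j^t-\psi^\circ\|_D\le C\sqrt m\,\kappa^t,\qquad \|\psi^\circ-\hat\psi\|_D\le C\sqrt{\xi/s}\;\mathbf 1\{s<m\},$$
*and*
$$\frac{\mathcal L(\psi_j^t)-\mathcal L(\hat\psi)}N\le\frac CN\Big(m\kappa^{2t}+\frac\xi s\,\mathbf 1\{s<m\}\Big).$$

Thus one probe already gives a residual of order $1/N$ in the scaled objective, with messages of length $O(m)$. With $s=m$, every machine converges to the exact global MLE. The following corollary is immediate.

**Corollary 1.** *In the setting of Theorem 2, let $m\to\infty$.*

*(i) If $s\to\infty$, however slowly, and $t\ge C\log m$, then $\max_j\|\psi_j^t-\hat\psi\|_D\to0$ in probability. Hence $\mathcal I^{1/2}(\psi_j^t-\psi^*)\rightsquigarrow\mathcal N(0,I)$.*

*(ii) If $s=m$ and $t\ge C\log N$, then $\max_j\|\psi_j^t-\hat\psi\|=O_{\mathbb P}(1/N)$.*

**Remark 3.** By Theorem 2, accuracy $\epsilon\le1/2$ in $\|\cdot\|_D$ is reached, at any fixed confidence level, in
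$$O\big(\{\log N+\log(2J)\log(m/\epsilon)\}/\sqrt{1-\rho}\big)$$
rounds when $W$ is symmetric. Each message has $O(\min\{m/\epsilon^2,m^2\})$ entries. Section S2 shows that $O(\log(NK_0/\epsilon))$ bits per entry suffice.

We now allow arbitrary *protocols*. A protocol may be interactive, use shared randomness and perform unlimited local computation. It may depend on the class and on all public information. Its cost is the largest number of bits that it can transmit.

**Theorem 3 (Optimal Communication).**

*(a) Fix a class, a connected network and $\pi\in(0,1)$. There is a constant $C$, depending only on these, such that the following holds for $m\ge C$, $N\ge Cm$ and $0<\epsilon\le1$. Some protocol of cost at most $C(m+\log N)/\epsilon^2$ gives all machines a common $\tilde\psi$ with*
$$\mathbb P(\|\tilde\psi-\hat\psi\|_D\le\epsilon)\ge1-\pi$$
*throughout the class.*

*(b) There are a class with $p=q=1$ and absolute constants $c,\epsilon_0,m_0>0$ such that the following holds on every network. Let $m\ge m_0$, $0<\epsilon\le\epsilon_0$, $N\ge\min\{m/\epsilon^2,m^2\}$ and $n_1,n_2\ge m$. Suppose that a designated machine outputs $\tilde\theta$ with $\mathbb P(\sqrt m\,|\tilde\theta-\hat\theta|\le\epsilon)\ge3/4$ throughout the class. Then the cost of the protocol across every cut separating machines 1 and 2 is at least*
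$$c\min\{m/\epsilon^2,\ m^2\}.$$

In particular, order $m^2$ bits are unavoidable for the accuracy in Corollary 1(ii). Statistical efficiency requires far fewer. Call a sequence of protocols *efficient* for a class if $\mathcal I^{1/2}(\tilde\psi-\psi^*)\rightsquigarrow\mathcal N(0,I)$ along every sequence of models and true parameters in the class.

**Corollary 2.** *Fix a connected network. Let $m\to\infty$ with $m=o(N)$, $\log N=O(m)$ and $n_1,n_2\ge m$. Efficient protocols of cost at most $b_m$ exist for every class if and only if $b_m/m\to\infty$.*

## 5 Conclusion

The global MLE of a spatial low-rank model can be computed without a server, at a linear rate that does not depend on the size of the problem. On a fixed network, the worst-case cost of approaching it is of order $m/\epsilon^2$ bits in the range of Theorem 3.

Some limitations remain. We retain the bounded operator norms assumed by Shi et al. (2025a), and our tuning constants depend on the class. The lower bound uses a specially constructed basis, so particular bases may be cheaper. We have not determined the optimal dependence of the number of bits on the network, and we report no numerical experiments.

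# Supplementary Material

Put
$$u=z-X\gamma^*,\qquad \bar X=X/\sqrt N,\qquad \omega=\sqrt{m/N},\qquad \zeta=\sqrt{\xi/m}.$$
Both $\omega$ and $\zeta$ are at most $\sqrt{c_0}$, and $c_0$ is chosen last. We use the coordinates
$$\phi=(\phi_1,\phi_2,\phi_3)=\big((\gamma-\gamma^*)/\omega,\ (\delta-\delta^*)/\omega,\ \theta-\theta^*\big).$$
Then $y=u-\sqrt m\,\bar X\phi_1$ and $\|\psi-\psi'\|_D=\sqrt m\,\|\phi-\phi'\|$. Let $\ell(\phi)=\mathcal L(\psi)/m$. Let $g_U(\phi)$ be $m^{-1/2}D^{-1/2}\sum_jG_j$ evaluated at (2), so that $g_I=\nabla\ell$.

## S1 Proof of Theorem 1

**Part 1: A good event.** The eigenvalues of $\Omega$ and $\Sigma$ lie in $[c,C]$. The derivatives of $\Sigma$, $Q$ and $AA^\top$ in $(\delta,\theta)$, of orders zero to three, have norm at most $C$ and rank at most $Cm$, by the product rule.

By Lemma S1, the following bounds hold uniformly in $(\delta,\theta)$ on an event $E$ of probability at least $1-Ce^{-\xi}$. Derivatives of order zero are included.

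- **(E1)** $\big|\|u\|^2-\operatorname{tr}\Omega_*\big|\le C\sqrt{N\xi}$.
- **(E2)** $|u^\top Fu-\operatorname{tr}F\Omega_*|\le C\zeta m$, where $F$ is any derivative of $Q$ or $AA^\top$ of order at most two.
- **(E3)** $\|\bar X^\top Fu\|^2\le C\xi$, where $F=I$ or $F$ is as in (E2).
- **(E4)** $\|F^\top u\|^2\le Cm$ and $\max_j\|F_j^\top u_j\|^2\le CJm$. Here $F$ is $\bar X$ or any derivative of $A$ of order at most two, and $F_j$ is the block of rows of machine $j$.
- **(E5)** $|\operatorname{tr}U^\top FU-\operatorname{tr}F|\le C\zeta m\,s^{-1/2}\mathbf 1\{s<m\}$. Here $F$ is $(A^\top A)^2$, $A^\top A\Sigma$, $\delta A_{[k]}^\top A\Sigma$, or a first derivative of one of these.

The squared norms in (E3) and (E4) are quadratic forms of rank at most $p$ and $\max\{m,p\}$, respectively. For the maximum over $j$, use $\xi+\log J$ in place of $\xi$. For (E5) with $s<m$, apply the lemma to $I_s\otimes F$ and the sign vector $\sqrt s\operatorname{vec}U$. We work on $E$ from now on.

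**Part 2: Local behavior.** We have
$$2\mathbb E\ell=\omega^{-2}\Big(\frac{\delta\operatorname{tr}\Omega_*}N-\log\delta\Big)-\frac{\log\det\Sigma+\operatorname{tr}Q\Omega_*}m+\phi_1^\top\bar X^\top\Omega^{-1}\bar X\phi_1,$$
$$2(\ell-\mathbb E\ell)=\frac{\delta(\|u\|^2-\operatorname{tr}\Omega_*)-(u^\top Qu-\operatorname{tr}Q\Omega_*)}m-\frac{2\phi_1^\top\bar X^\top\Omega^{-1}u}{\sqrt m}.\tag{S1}$$
Let $\|\phi\|\le\bar r$. Each derivative in $\phi_2$ contributes a factor $\omega$. Hence the third derivatives of $\mathbb E\ell$ are bounded, and by (E1)–(E3) the first two derivatives of (S1) are $O(\zeta)$.

At $\phi=0$, the function $\mathbb E\ell$ has gradient zero and Hessian $\mathcal J=D^{-1/2}\mathcal ID^{-1/2}$. The diagonal blocks of $\mathcal J$ are $\bar X^\top\Omega_*^{-1}\bar X$, $\operatorname{tr}\Omega_*^{-2}/(2N\delta^{*4})$, and the block in Assumption 4. The $(\delta,\theta)$ entries are $O(\omega)$ and the other entries vanish. Thus $2\lambda I\preceq\mathcal J\preceq CI$ for a constant $\lambda>0$.

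By (E5),
$$\|g_U-g_I\|+\|\nabla g_U-\nabla g_I\|\le C\zeta s^{-1/2}\mathbf 1\{s<m\}.\tag{S2}$$
Therefore, for both $g=g_I$ and $g=g_U$,
$$\|g(0)\|\le C\zeta,\qquad \|\nabla g(\phi)-\mathcal J\|\le C(\|\phi\|+\zeta).\tag{S3}$$
Choose $r\le\bar r$ small and $L\ge1$ large. On $\mathcal B=\{\|\phi\|\le r\}$, the map $g$ is then $L$-Lipschitz and
$$\langle g(\phi)-g(\phi'),\phi-\phi'\rangle\ge\lambda\|\phi-\phi'\|^2.\tag{S4}$$
This proves (i).

For $0<\alpha\le\lambda/L^2$, expanding the square shows that
$$\phi\mapsto\phi-\alpha g(\phi)\ \text{ is $(1-\alpha\lambda/2)$-Lipschitz on }\mathcal B.\tag{S5}$$
For small $c_0$, this map sends $\mathcal B$ into itself by (S3). So $g_I$ and $g_U$ have unique zeros $\hat\phi$ and $\phi^\circ$ in $\mathcal B$. By (S2)–(S4),
$$\|\hat\phi\|+\|\phi^\circ\|\le C\zeta\le r/16,\qquad \|\phi^\circ-\hat\phi\|\le C\zeta s^{-1/2}\mathbf 1\{s<m\}.\tag{S6}$$

**Part 3: Global behavior.** The eigenvalues $\lambda_i$ of $\Omega^{-1}\Omega_*$ lie in $[c,C]$. Hence
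$$\sum_i(\lambda_i-1-\log\lambda_i)\ge c\|\Omega-\Omega_*\|_F^2.$$
The left side equals $2m\{\mathbb E\ell(0,\phi_2,\phi_3)-\mathbb E\ell(0)\}$.

Put $a=1/\delta-1/\delta^*$. The matrix $\Delta(\theta)$ has rank at most $2m$, and $(a+v)^2\ge v^2/2-a^2$ for every real $v$. Thus
$$\|\Omega-\Omega_*\|_F^2=\|aI+\Delta(\theta)\|_F^2\ge(N-4m)a^2+\tfrac12\|\Delta(\theta)\|_F^2.$$
The increment of (S1) from $0$ to $\phi$ is at most $C\zeta(1+\|\phi_1\|+|\phi_2|)$ in absolute value. So, on all of $\Psi$,
$$\ell(\phi)-\ell(0)\ge c\{\|\phi_1\|^2+\phi_2^2+\|\Delta(\theta)\|_F^2/m\}-C\zeta.$$
By Assumption 5, the right side is positive outside $\mathcal B$ when $c_0$ is small. Hence $\hat\phi$ is the unique global minimizer. By (S3) and (S6), $0=g_I(0)+\mathcal J\hat\phi+O(\zeta^2)$. This proves (ii).

**Part 4: Normality.** Let $v$ be a unit vector. After diagonalization,
$$v^\top\mathcal I^{-1/2}\nabla\mathcal L(\psi^*)=\sum_i\{a_i(Z_i^2-1)+b_iZ_i\},$$
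where the $Z_i$ are independent standard normal, $\sum_i(2a_i^2+b_i^2)=1$, and $\max_i|a_i|\le C/\sqrt m$. Its cumulant generating function is
$$\sum_i\Big\{-ta_i-\tfrac12\log(1-2ta_i)+\frac{t^2b_i^2}{2(1-2ta_i)}\Big\}\longrightarrow\frac{t^2}2.$$
Together with (ii) for $\xi=\log m$, this gives the limit law. ∎

## S2 Proof of Theorem 2

We work on $E$. Identify a state with $x=(\phi,w)$, where $w=(\mu,V)/\sqrt m$, and use the Euclidean norm of all its entries. Recursion (3) keeps its form under this affine change of coordinates. Let $w(\phi)$ be the value given by (2), and put $x^\circ=(\phi^\circ,w(\phi^\circ))$.

**Part 1: Lipschitz bounds.** By (E4) and $\|U\|_F=\sqrt m$, we may enlarge $L$ so that $w(\cdot)$ is bounded by $L$ and $L$-Lipschitz on $\mathcal B$. Put
$$\nu=\min\Big\{\frac\lambda{4L^2},\frac r{16L}\Big\},\qquad \mathcal R=\{\|\phi\|\le r,\ \|w\|\le L+r/\nu\}.$$

Let $\bar u,\bar\mu,\bar U,\bar V$ denote $u,\mu,U,V$ divided by $\sqrt m$, and put $f_j=\bar X_j\phi_1+A_j\bar\mu$. Then $e_j=\sqrt m(\bar u_j-f_j)$. The three blocks of $m^{-1/2}D^{-1/2}G_j$ are
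$$-\delta\bar X_j^\top(\bar u_j-f_j),$$
$$\frac{\|u_j\|^2-n_j/\delta}{2\sqrt{Nm}}+\frac\omega2\big\{\|f_j\|^2-2\bar u_j^\top f_j+\langle A_j\bar U,A_j\bar V\rangle\big\},$$
$$\delta\langle A_{j[k]}\bar U,A_j\bar V\rangle-\delta(\bar u_j-f_j)^\top A_{j[k]}\bar\mu.$$
The other local terms of $\Phi_j$ are $\delta A_j^\top(\bar u_j-f_j)$ and $\delta A_j^\top A_j\bar V$.

The first fraction has derivative $n_j/(2N\delta^2)$ in $\phi_2$. In all other terms and their first derivatives, the data enter linearly through the vectors $F_j^\top\bar u_j$ of (E4), which have norm at most $C\sqrt J$. Every remaining factor is bounded on $\mathcal R$. Hence each $\Phi_j$ is $L_J$-Lipschitz on $\mathcal R$, with $L_J=CJ^2\ge1$, whenever $\alpha,\beta\le1$.

The sum over $j$ is given by the same formulas with stacked arrays. So $m^{-1/2}D^{-1/2}\sum_jG_j$ is $L'$-Lipschitz on $\mathcal R$, with $L'$ independent of $J$ and $\alpha$.

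**Part 2: Contraction of the averaged map.** For $\phi\in\mathcal B$, define
$$\mathcal E(x)=\|\phi-\phi^\circ\|+\nu\|w-w(\phi)\|.$$
For some $C_1\ge1$, this function is $C_1$-Lipschitz and satisfies $\|x-x^\circ\|\le C_1\mathcal E(x)$. If $\mathcal E(x)\le r/4$, the ball of radius $r/2$ about $x$ lies in $\mathcal R$.

Take such an $x$. Write $a=\|\phi-\phi^\circ\|$, $f=\|w-w(\phi)\|$ and $\Phi(x)=(\phi^+,w^+)$. By (S5) and Part 1,
$$\|\phi^+-\phi^\circ\|\le(1-\alpha\lambda/2)a+\alpha L'f,\qquad \|\phi^+-\phi\|\le\alpha(La+L'f).$$
In particular, $\phi^+\in\mathcal B$ for small $\alpha$.

Choose $\beta=(1+L_0^2\max\mathbb S)^{-1}$. Then $R=I-\beta\Sigma^{-1}$ satisfies $0\preceq R\preceq(1-\beta)I$, and $w^+-w(\phi)=R\{w-w(\phi)\}$. Therefore
$$\|w^+-w(\phi^+)\|\le(1-\beta)f+\alpha L(La+L'f).$$
Fix $\alpha$ so small that also $\alpha L'(L+1/\nu)+\alpha\lambda/4\le\beta$, and put $\kappa=1-\alpha\lambda/8$. Since $\nu L^2\le\lambda/4$, we obtain
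$$\mathcal E(\Phi(x))\le(1-\alpha\lambda/4)\,\mathcal E(x)=(2\kappa-1)\,\mathcal E(x).\tag{S7}$$

**Part 3: Initial points.** First suppose that the sums in the first initialization step are exact. By (E1) and (E3),
$$\|X(\gamma^0-\gamma^*)\|\le C\sqrt\xi,\qquad \tau_0^2=1/\delta^*+\|A_*\|_F^2/N+O(\sqrt{\xi/N}).\tag{S8}$$
Thus the corresponding coordinates satisfy $\|\phi_1\|+|\phi_2|\le C(\omega+\zeta)$.

Insert (E2), (E4), (E5) and (S8) into (4). Uniformly in $\theta$,
$$S(\theta)=m^{-1}\|\Delta(\theta)\|_F^2-m^{-1}\|A_*A_*^\top\|_F^2+O(\zeta+\omega^2).\tag{S9}$$
Also $\|\Delta(\theta)\|_F^2\le Cm\|\theta-\theta^*\|^2$. If the grid is an $h$-net of $\Theta$, a grid minimizer therefore satisfies $\|\Delta(\theta^0)\|_F^2/m\le C(h^2+\zeta+\omega^2)$.

All averaged quantities have norm at most $N^C$, and $J\le N$. By (1), for large $C_0$, inexact averaging changes $\gamma^0$, $\tau_0^2$ and $S$ by at most $1/N$, which preserves these bounds. Fix $h$ and $c_0$ small. By Assumption 5, each machine obtains a parameter with $\|\phi\|\le r/16$, and the same holds for the mean of these parameters.

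Let $\bar x^t=J^{-1}\sum_jx_j^t$ and $d_t=\max_j\|x_j^t-\bar x^t\|$. Then
$$\mathcal E(\bar x^0)\le r/16+r/16+\nu L\le r/4.$$
Put $\sigma=(1-\kappa)r/(8C_1L_J)$, so that $\sigma\ge cN^{-2}$. For large $C_0$, inequality (1) gives $d_0,d_1\le\sigma\kappa/2$.

**Part 4: Consensus error.** We prove by induction that
$$\mathcal E(\bar x^t)\le\tfrac r4\kappa^t,\qquad d_t\le\sigma\kappa^t.\tag{S10}$$
These bounds imply $x_j^t\in\mathcal R$ and $\|x_j^t-x^\circ\|\le C\kappa^t$. They hold at $t=0$. Suppose that they hold up to time $t$.

Averaging (3) over $j$ and telescoping gives
$$\bar x^{t+1}=J^{-1}\sum_j\Phi_j(x_j^t).\tag{S11}$$
Hence $\|\bar x^{t+1}-\Phi(\bar x^t)\|\le L_Jd_t\le r/8$, so $\bar x^{t+1}\in\mathcal R$. By (S7),
$$\mathcal E(\bar x^{t+1})\le\Big(2\kappa-1+\frac{1-\kappa}2\Big)\frac r4\kappa^t\le\frac r4\kappa^{t+1}.$$

The bound on $d_1$ is already known. For $t\ge1$, apply (1) to (3) with $v=x^\circ$:
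$$d_{t+1}\le2\sqrt Je^{-K\chi}\max_i\big\{\|x_i^t-x^\circ\|+L_J\|x_i^t-x_i^{t-1}\|\big\}\le CJ^{5/2}e^{-K\chi}\kappa^t.$$
Since $\sigma\ge cJ^{-2}$, this is at most $\sigma\kappa^{t+1}/2$ when $K\ge C_0\log(2J)/\chi$ and $C_0$ is large. This closes the induction.

The first bound of the theorem follows from (S10), and the second from (S6). The third follows from these two, Theorem 1(i), and $\nabla\mathcal L(\hat\psi)=0$. ∎

**Finite precision (Remark 3).** Take $K$ and $K_0$ minimal. Suppose that each averaging step has an additional error of norm at most $h'$ at each machine. Then (S11) acquires an error at most $(t+1)h'$, and $d_{t+1}$ an error at most $2h'$. The slack in Part 4 preserves (S10) for $t\le T$ if $(T+1)h'\le\sigma\kappa^T/4$. For $T=O(\log(m/\epsilon))$, the choice $h'=(\epsilon/N)^C$ suffices, also for the initialization.

In the normalized three-term Chebyshev recursion, an error made in round $k\ge1$ reaches round $K$ multiplied by $\widetilde T_{K-k}(W/\rho)T_k(1/\rho)/T_K(1/\rho)$. Here $\widetilde T_n$ is the Chebyshev polynomial of the second kind. This factor has norm at most $K$, because $\|\widetilde T_n(W/\rho)\|\le(n+1)T_n(1/\rho)$ and $T_kT_{K-k}\le T_K$ on $[1,\infty)$. All transmitted entries are at most $N^C$ in absolute value, so $O(\log(NK_0/\epsilon))$ bits per entry suffice.

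## S3 Proofs of Theorem 3 and Corollary 2

### Proof of Theorem 3(a)

In this proof, constants may also depend on $J$ and $\pi$. Every message is broadcast along a spanning tree, so all machines hold the same iterates. Take $\xi$ to be a large constant and $U=I$, and condition on data in $E$. We exclude a bounded number of further events, whose total probability is made smaller than $\pi$ by the choice of constants. Until the last step, costs are expected costs.

**Part 1: An estimator with the optimal rate.** Compute $\gamma^0$ and $\tau_0^2$ to accuracy $1/N$, using $O(\log N)$ bits. Put $y^0=z-X\gamma^0$.

By (E4), each term of (4) is an inner product covered by Lemma S2(i). A constant number of bits therefore evaluates $S$ on a fixed grid to any fixed accuracy and confidence. By (S9), we obtain $\theta^0$ within a small constant distance $r'\le\bar r/2$ of $\theta^*$.

Define $f=(f_1,\dots,f_q)$ by
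$$f_k(\theta)=m^{-1}\operatorname{tr}\Big[\Omega_{[k]}\big\{(\tau_0^2-\|A\|_F^2/N)I+AA^\top-y^0y^{0\top}\big\}\Big].$$
Expanding the trace gives
$$f_k(\theta)=\frac2m\Big\{\Big(\tau_0^2-\frac{\|A\|_F^2}N\Big)\langle A_{[k]},A\rangle+\langle A^\top A_{[k]},A^\top A\rangle-\langle A_{[k]}^\top y^0,A^\top y^0\rangle\Big\}.$$
By Lemma S2(i), we can evaluate $f$ with root mean square error $\sigma\le1$ at cost $C/\sigma^2$.

By (E2), (E4) and (S8),
$$f_k(\theta)=m^{-1}\operatorname{tr}\{\Omega_{[k]}\Delta(\theta)\}+O(\omega^2\|\theta-\theta^*\|+m^{-1/2}).$$
On the ball of radius $r'$ about $\theta^0$, a Taylor expansion then gives
$$f(\theta)=H(\theta-\theta^*)+O\{(r'+\omega^2)\|\theta-\theta^*\|+m^{-1/2}\},$$
where $H_{kl}=m^{-1}\operatorname{tr}(\Omega_{[k]}\Omega_{[l]})$ at $\theta^*$. Assumptions 2 and 4 give $cI\preceq H\preceq CI$.

For a small constant $\alpha'$ and small $r'$ and $\omega$, Lemma S3 thus applies on this ball to $\theta\mapsto\theta-\alpha'f(\theta)$, with target $\theta^*$ and $\sigma_0=Cm^{-1/2}$. Stop when first $\kappa_1^t\le m^{-1/2}$. The cost is $\sum_tC\kappa_1^{-2t}\le Cm$. By Markov's inequality, the result $\theta^1$ satisfies $\|\theta^1-\theta^*\|\le C/\sqrt m$ with the required probability.

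Finally, compute $1/\delta^1=\tau_0^2-\|A(\theta^1)\|_F^2/N$ to accuracy $1/N$. By (S8), $|\delta^1-\delta^*|\le C/\sqrt N$. With Theorem 1, the point $\psi^1=(\gamma^0,\delta^1,\theta^1)$ satisfies $\|\psi^1-\hat\psi\|_D\le C_2$. The cost so far is $O(m+\log N)$.

**Part 2: Truncation of the score.** Let $\mathcal K=\{\|\psi-\psi^1\|_D\le C_2\}$. This set contains $\hat\psi$. On it, $\|\phi\|\le C/\sqrt m$ and $\|y-u\|\le C$. The blocks of $g_I$ are
$$-\frac{\bar X^\top(\delta I-Q)y}{\sqrt m},\qquad \frac\omega{2m}\operatorname{tr}\{(\partial_\delta Q-I)(\Omega-yy^\top)\},\qquad \frac1{2m}\operatorname{tr}\{Q_{[k]}(\Omega-yy^\top)\}.\tag{S12}$$
With $R$ and $\beta$ as in Section S2,
$$Q=\sum_{l\ge0}Q_l,\qquad Q_l=\beta\delta^2AR^lA^\top.$$
The derivatives of $Q_l$ up to order two have norm at most $C(l+1)^2(1-\beta)^l$.

Let $\epsilon'\in(0,1]$. Choose $l_0=O(\log(2/\epsilon'))$ so that $Q'=\sum_{l>l_0}Q_l$ and its derivatives up to order two have norm at most $\epsilon'$. These matrices have rank at most $Cm$. Let $F$ be $Q'$ or one of its first derivatives. By Lemma S1, we may assume that, uniformly in $(\delta,\theta)$,
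$$|u^\top Fu-\operatorname{tr}F\Omega_*|\le C\epsilon'\sqrt m,\qquad \|\bar X^\top Fu\|\le C\epsilon'.$$
On $\mathcal K$ we also have $|\operatorname{tr}F(\Omega-\Omega_*)|\le C\epsilon'\sqrt m$, and $y-u=\bar Xv$ with $\|v\|\le C$.

Let $\tilde g$ be (S12) with $Q$ replaced by $Q-Q'$. The preceding bounds give
$$\sup_{\mathcal K}\|\tilde g-g_I\|\le C\epsilon'/\sqrt m.\tag{S13}$$

**Part 3: Evaluation of the truncated score.** Using shared randomness, the machines can simulate their blocks of a vector $\tilde y\sim\mathcal N(0,\Omega)$ without communication. For a first derivative $\partial Q_l$, the variable $m^{-1}\tilde y^\top(\partial Q_l)\tilde y$ has mean $m^{-1}\operatorname{tr}\{(\partial Q_l)\Omega\}$. Its variance is at most $C(l+1)^2(1-\beta)^{2l}/m$.

Substitute this variable for the trace in (S12), and expand $\partial Q_l$ by the product rule. The contribution of $Q_l$ becomes a combination of $O(l+1)$ products of the form in Lemma S2(ii), with coefficients $O((1-\beta)^l)$.

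- The matrices in these products are $R/(1-\beta)$ and constant multiples of first derivatives of $R$.
- The end vectors are $A^\top v$ and $A_{[k]}^\top v$, where $v$ is $y$, $\tilde y$, or a column of $\sqrt m\,\bar X$. Their local summands have expected squared norm at most $Cm$.

Hence level $l$ has an unbiased estimate with variance at most $C(l+1)^3(1-\beta)^{2l}/m$ and cost at most $C(l+1)^3m$.

Given $n\ge1$, average $\lceil n(1-\beta)^l\rceil$ independent copies at each level $l\le l_0$, and add the results. The terms of (S12) that do not involve $Q$ are sums of local scalars of size at most $N^C$. They are sent directly, using $O(\log(Nn))$ bits. Altogether, $\tilde g$ is evaluated with mean square error at most $C/(mn)$, at cost
$$C\{mn+m(l_0+1)^4+\log(Nn)\}.$$

**Part 4: Refinement.** By (S5) and (S13), Lemma S3 applies on $\mathcal K$ to $\phi\mapsto\phi-\alpha\tilde g(\phi)$, with target $\hat\phi$ and $\sigma_0=C\epsilon'/\sqrt m$. Neither this step nor the projection requires $\psi^*$, which is only the origin of the coordinates. The diameter of $\mathcal K$ is $2C_2/\sqrt m$ in these coordinates, so $n=\lceil C\kappa_1^{-2t}\rceil$ suffices at step $t$.

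Stop when first $\kappa_1^t\le\epsilon'$. The output satisfies $\mathbb E\|\tilde\psi-\hat\psi\|_D^2\le C\epsilon'^2$, and the total cost is at most
$$C\{m/\epsilon'^2+m\log^5(2/\epsilon')+\log(N/\epsilon')\log(2/\epsilon')\}\le C(m+\log N)/\epsilon'^2.$$
Take $\epsilon'=c\epsilon$ with $c$ small. Abort with a default output if a step is undefined or the cost exceeds a large multiple of this bound. Markov's inequality, applied to the error and to the cost, completes the proof. ∎

### Proof of Theorem 3(b)

Replacing $\epsilon$ by $\max\{\epsilon,m^{-1/2}\}$ and taking $m_0\ge\epsilon_0^{-2}$, we may assume that $m^{-1/2}\le\epsilon\le\epsilon_0$ and $\omega\le\epsilon$.

**Part 1: The models.** Let $\Psi=[-1,1]\times[\frac12,2]\times[-\frac14,\frac14]$, with $\gamma^*=0$, $\delta^*=1$ and $|\theta^*|\le1/8$. Let $\mathbf K=I$, and let $X$ be any fixed vector of signs.

A symmetric $m\times m$ matrix with independent centered entries in $[-1,1]$ on and above the diagonal has norm at most $C\sqrt m$ with probability at least $1-4e^{-m}$ (Vershynin, 2018, Corollary 4.4.8). With this $C$, put $c_2=1/(2C)$.

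Let $M_1,M_2$ range over the symmetric matrices with zero diagonal, entries in $\{0,\pm c_2/\sqrt m\}$ and norm at most $1/2$. Put $\Lambda=I+M_2$. The first $m$ basis rows of machines 1 and 2 are
$$A_1=\{4(I+M_1)^{-1}-2I\}^{1/2},\qquad A_2(\theta)=I+\theta\Lambda.$$
All other basis rows are zero. Below, $z_1$ and $z_2$ denote the responses for these two blocks.

Only finitely many rows occur. We assign a separate location to each row of each possible block, and $N$ further locations to the zero row. This defines one public basis function for the whole family. The locations of machine $j\in\{1,2\}$ determine $M_j$ and reveal nothing else.

The matrix $AA^\top$ has the diagonal block $(I+\theta\Lambda)^2$. The derivative of this block is $2\Lambda(I+\theta\Lambda)\succeq\frac58I$. This gives Assumptions 4 and 5 with absolute constants, and Assumptions 1–3 are clear.

**Part 2: The MLE determines a trace.** Take $\theta^*=0$. At the true parameter, $\Sigma=(I+M_1)/4$ and $\mu=\Sigma(A_1z_1+z_2)$. Thus
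$$\partial_\theta\mathcal L(\psi^*)=\tfrac14(m+\operatorname{tr}M_1M_2)-Y,\qquad Y=(z_2-\mu)^\top\Lambda\mu.$$
We also have $A^\top\Omega^{-1}A=I-\Sigma$, $A_{[1]}^\top\Omega^{-1}A=\Lambda\Sigma$ and $A_{[1]}^\top\Omega^{-1}A_{[1]}=\Lambda(I-\Sigma)\Lambda$. So the $\theta$-entry of $\mathcal I$ is
$$\mathcal I_\theta=\operatorname{tr}F,\qquad F=\{\Lambda(I-\Sigma)\}^2+(\Lambda\Sigma)^2.$$

Apply Theorem 1(ii) with a constant $\xi$, and recall that the off-diagonal entries of $\mathcal J$ are $O(\omega)$. With probability at least $0.99$, we have $|\hat\theta|\le C/\sqrt m$ and
$$\big|\operatorname{tr}M_1M_2-\{4(Y-\mathcal I_\theta\hat\theta)-m\}\big|\le C(1+\omega\sqrt m)\le C\epsilon\sqrt m.\tag{S14}$$

**Part 3: A protocol for the trace.** Suppose that Alice knows $M_1$ and Bob knows $M_2$. They draw $\eta$ and all noise variables from shared randomness. Alice simulates the side of the cut containing machine 1, and Bob simulates the other side. If the given protocol has cost $b$ across the cut, they obtain $\tilde\theta$ with $b$ bits.

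Since $\theta^*=0$, the vector $z_2$ does not depend on $M_2$. Alice therefore knows $\mu$ and $z_2-\mu$. Both have norm at most $C\sqrt m$ with probability at least $0.99$, and the players abort otherwise. Alice sends independent unbiased roundings of these two vectors to $\epsilon\mathbb Z^m$. A ball of radius $C\sqrt m$ contains at most $(C'/\epsilon)^m$ points of this lattice, so this costs $Cm\log(2/\epsilon)$ bits.

Bob substitutes the rounded vectors into $Y$. The rounding errors are independent and centered, with covariance at most $\epsilon^2I$. His estimate $\tilde Y$ thus has mean square error at most $C\epsilon^2m$.

Next, take a shared random sign vector $Z\in\mathbb R^m$. The variable $Z^\top FZ$ has mean $\mathcal I_\theta$ and variance at most $Cm$. Each term of $F$ is a product of four bounded matrices, each known to one player. The players apply these matrices in turn, rounding to $\epsilon\mathbb Z^m$ after each multiplication. This computes $Z^\top FZ$ with error at most $C\epsilon m$, using $Cm\log(2/\epsilon)$ bits. Call the result $\tilde{\mathcal I}$.

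By Chebyshev's inequality and $\sqrt m\le\epsilon m$, with probability at least $0.98$,
$$|\tilde Y-Y|\le C\epsilon\sqrt m,\qquad |\tilde{\mathcal I}-\mathcal I_\theta|\le C\epsilon m.$$
The three scalars $\tilde\theta,\tilde Y,\tilde{\mathcal I}$ can be exchanged to sufficient precision with $O(\log m)$ bits. By (S14), with probability at least $3/4-0.04$,
$$\big|\operatorname{tr}M_1M_2-\{4(\tilde Y-\tilde{\mathcal I}\tilde\theta)-m\}\big|\le C_3\epsilon\sqrt m.\tag{S15}$$
Here $C_3$ is absolute, and the total cost is at most $b+Cm\log(2/\epsilon)$.

**Part 4: Reduction from Gap-Hamming.** Choose $c_1\le1/4$ with $c_2^2/(4\sqrt{c_1})>C_3$. Put $d=m(m-1)/2$ and $k=\lfloor c_1m/\epsilon^2\rfloor$, so that $k\le m^2/4\le d$.

Let Alice and Bob hold $v_1,v_2\in\{\pm1\}^k$ with $|v_1^\top v_2|\ge\sqrt k$. Each repeats the input $\lfloor d/k\rfloor$ times and pads it with zeros to length $d$. Both multiply the result coordinatewise by the same shared random signs and by $c_2/\sqrt m$. They use these vectors as the strict upper triangles of $M_1$ and $M_2$.

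With probability at least $0.99$ both matrices have norm at most $1/2$, and the players abort otherwise. The shared signs cancel in the trace, so $\operatorname{tr}M_1M_2$ has the sign of $v_1^\top v_2$. Moreover,
$$|\operatorname{tr}M_1M_2|=\frac{2c_2^2}m\Big\lfloor\frac dk\Big\rfloor|v_1^\top v_2|\ge\frac{c_2^2m}{4\sqrt k}>C_3\epsilon\sqrt m.$$
By (S15), the players find this sign with probability at least $0.7$. Lemma S4 gives
$$b+Cm\log(2/\epsilon)\ge c\lfloor c_1m/\epsilon^2\rfloor.$$
For small $\epsilon_0$, this implies $b\ge c'm/\epsilon^2$. ∎

### Proof of Corollary 2

Suppose that $b_m/m\to\infty$. For each fixed $k\ge2$, the protocol of Theorem 3(a) with $\epsilon=\pi=1/k$ is available within the budget for all large $m$. Letting $k$ grow slowly gives $\|\tilde\psi-\hat\psi\|_D\to0$ in probability, uniformly over the class. Efficiency follows from Theorem 1.

Conversely, suppose that $b_m=O(m)$ along a subsequence and that efficient protocols exist for the class of Theorem 3(b). The proof of that theorem gives a fixed $\epsilon>0$ and a sequence of designs in its family such that, under $\theta^*=0$,
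$$\mathbb P(\sqrt m\,|\tilde\theta-\hat\theta|>\epsilon)>1/4.\tag{S16}$$
Put $H_m=\mathcal I_\theta^{1/2}\tilde\theta$ and $Z_m=-\mathcal I_\theta^{-1/2}\partial_\theta\mathcal L$, with the information and score evaluated at $\psi=(0,1,0)$. By Theorem 1, $\mathcal I_\theta^{1/2}\hat\theta-Z_m\to0$ in probability. Along a further subsequence, $(H_m,Z_m)\rightsquigarrow(H,Z)$, and both marginals are standard normal.

Consider the alternative $\theta^*=\mathcal I_\theta^{-1/2}$. By (S3), its log-likelihood ratio against $\theta^*=0$ is $Z_m-\frac12+o_{\mathbb P}(1)$. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) says that the limit law of $H_m$ under this contiguous alternative is $B\mapsto\mathbb E\{\mathbf 1_B(H)e^{Z-1/2}\}$. By efficiency, this law is $\mathcal N(1,1)$.

Integrating $h\mapsto e^{h-1/2}$ against it gives $\mathbb Ee^{H+Z-1}=e$. Therefore
$$\mathbb E\big(e^{H-1/2}-e^{Z-1/2}\big)^2=e-2e+e=0.$$
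So $H=Z$ almost surely, and $\sqrt m(\tilde\theta-\hat\theta)\to0$ in probability. This contradicts (S16). ∎

## S4 Technical Lemmas

**Lemma S1.** *Let $Z$ have independent standard normal entries or independent uniform signs. Let $F(t)$, for $t$ in a fixed bounded subset of $\mathbb R^d$, be square matrices of rank at most $k$ with $\|F(t)\|\le1$ and $\|F(t)-F(t')\|\le\|t-t'\|$. For $\xi\ge1$, with probability at least $1-e^{-\xi}$,*
$$\sup_t|Z^\top F(t)Z-\operatorname{tr}F(t)|\le C(\sqrt{k\xi}+\xi),$$
*where $C$ depends only on the index set.*

*Proof.* The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for fixed $F$ and $v>0$,
$$|Z^\top FZ-\operatorname{tr}F|\le C(\|F\|_F\sqrt v+\|F\|v)$$
with probability at least $1-2e^{-v}$. For $i\ge0$, take a $2^{-i}$-net with at most $C2^{id}$ points. Link each point of net $i\ge1$ to a nearest point of net $i-1$. The difference of the linked matrices has rank at most $2k$ and norm at most $2^{1-i}$.

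Apply the inequality with $v=\xi+C(i+1)$ to all these differences and to the points of net $0$. For large $C$, the failure probabilities sum to at most $e^{-\xi}$. The bounds along any chain sum to at most $C(\sqrt{k\xi}+\xi)$. Continuity in $t$ completes the proof. ∎

**Lemma S2.** *Fix the network. Let $a=\sum_ja_j$ and $b=\sum_jb_j$, where machine $j$ knows $a_j$ and $b_j$, and $\|a_j\|^2,\|b_j\|^2\le Cm$.*

*(i) In any dimension, $a^\top b/m$ can be estimated with root mean square error $\sigma\le1$ at expected cost $C/\sigma^2$.*

*(ii) Let $a,b\in\mathbb R^m$. Let $M_i=\sum_jM_{ij}$, where machine $j$ knows $M_{ij}$, $\|M_{ij}\|\le C$ and $\|M_i\|\le1$. Then $a^\top M_l\cdots M_1b/m$ can be estimated without bias, with mean square error at most $C(l+1)/m$ and expected cost at most $C(l+1)^2m$. For random $a_j,b_j$, it suffices that the bounds on their squared norms hold in expectation.*

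*Proof.* Let $[v]$ denote a fresh unbiased rounding of each coordinate of $v\in\mathbb R^d$, independently, to an adjacent integer. The error has covariance at most $I$. A unary code for $[v]$ has length at most $C(d+\sqrt d\,\|v\|)$.

For (i), take a shared standard normal vector $Z$. The product
$$\Big(\sum_j[Z^\top a_j/\sqrt m]\Big)\Big(\sum_j[Z^\top b_j/\sqrt m]\Big)$$
has mean $a^\top b/m$, bounded second moment and bounded expected cost. Average $\lceil C/\sigma^2\rceil$ independent copies.

For (ii), compute $v_0=\sum_j[b_j]$ and $v_i=\sum_j[M_{ij}v_{i-1}]$, and output $m^{-1}\sum_j[a_j^\top v_l]$. Given the inputs, the rounding errors are martingale differences. So $v_i$ has mean $M_i\cdots M_1b$ and covariance at most $J(i+1)I$. The output is therefore unbiased, with variance at most $J\{(l+1)\|a\|^2+1\}/m^2$. Also $\mathbb E\|v_i\|^2\le\|b\|^2+J(i+1)m$, which gives the cost bound. For random inputs, take expectations of these bounds. ∎

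Part (i) also covers sums of local scalars of size $O(m)$, divided by $m$, and products of two such quantities. For these, take $a$ and $b$ one-dimensional.

**Lemma S3.** *Let $\mathcal K$ be a closed convex set of diameter $\varrho$ containing a target $v^\circ$. Suppose that $\|T(v)-v^\circ\|\le\kappa_0\|v-v^\circ\|+\sigma_0$ on $\mathcal K$, with $\kappa_0<1$, and put $\kappa_1=(1+\kappa_0)/2$. Start at $v_0\in\mathcal K$. Let $v_{t+1}$ be the projection onto $\mathcal K$ of an estimate of $T(v_t)$ with conditional root mean square error at most $\varrho\kappa_1^t$. Then*
$$(\mathbb E\|v_t-v^\circ\|^2)^{1/2}\le C(\varrho\kappa_1^t+\sigma_0),$$
*where $C$ depends only on $\kappa_0$.*

*Proof.* Projection does not increase the distance to $v^\circ$. By Minkowski's inequality, the left side $a_t$ satisfies $a_{t+1}\le\kappa_0a_t+\sigma_0+\varrho\kappa_1^t$, with $a_0\le\varrho$. Summing the geometric series gives the claim. ∎

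**Lemma S4 (Chakrabarti and Regev, 2012).** *Two players hold $v_1,v_2\in\{\pm1\}^k$, respectively, with $|v_1^\top v_2|\ge\sqrt k$. Any interactive protocol with shared randomness that finds the sign of $v_1^\top v_2$ with probability at least $2/3$ on every such input has cost at least $ck$ bits, where $c>0$ is absolute.*
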